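# Multiplicative Weights Fixes the Variables of Every DCOP at a Size-Independent Rate

Claude

*Autonomous unpublished manuscript*

### Abstract

Hatano and Yoshida observed that when the agents of a distributed constraint optimization problem run the multiplicative weights method, their distributions soon become nearly integral. We prove a worst-case form of this observation that needs only random initial weights. For every instance with $n$ variables, bounded domains and pairwise costs, the variance of the total cost, summed over the first $T$ rounds, is $O(n\log T)$. On sparse networks, rounding therefore becomes almost lossless after a number of rounds independent of $n$, and almost all variables are fixed unless the costs have near-ties. The proof shows more generally that randomly initialized dual averaging spends only logarithmically many of its rounds near strict saddle points of a quadratic objective, without added noise. We also derive a guarantee on solution quality, and show that a single cost function of higher arity can keep the variance large for $2^{\Omega(\sqrt n)}$ rounds.

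## Introduction

In the *distributed constraint optimization problem* (DCOP for short), agents on a network choose values so as to minimize a sum of pairwise costs. Large instances are handled by incomplete algorithms, such as local search (Zhang et al. 2005) and max-sum (Farinelli et al. 2008). Hatano and Yoshida (2015) proposed DMW-Game, in which each agent runs the multiplicative weights method (the MW method for short) on its own domain, and the resulting distributions are rounded. In their experiments it outperformed the earlier algorithms, nearly every distribution soon concentrated on one value, and 500 rounds gave about the same quality for 100 variables as for 10,000. Their guarantee, convergence to a coarse correlated equilibrium, does not explain these findings, since such an equilibrium may be fully mixed.

The limiting behavior is well understood. From almost every starting point, the MW method avoids unstable equilibria, and in generic games its limit is pure (Kleinberg, Piliouras, and Tardos 2009; Mehta, Panageas, and Piliouras 2015; Panageas, Piliouras, and Wang 2019). These stable manifold arguments give no rate. Mehta et al. (2017) proved a polynomial rate for two players by adding fresh noise in every round. Without noise, the general results are negative. Randomly initialized gradient descent can spend exponential time near saddle points (Du et al. 2017), and the MW method can need exponential time to reach an approximate Nash equilibrium of a two-player potential game (Anagnostides et al. 2026).

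In this paper, we show that concentration is nevertheless fast on every instance. Let $N$ be the sum of the domain sizes, $\eta\le1$ the step size, and $\sigma$ the size of a random perturbation of the initial log-weights. Our main result is that the total cost $f$ and the distributions $\boldsymbol p^t$ satisfy
$$\mathbf E\sum_{t<T}\operatorname*{Var}_{\boldsymbol x\sim\boldsymbol p^t}[f(\boldsymbol x)]\le\frac N\eta\ln\Big(6+\frac{3\eta T}\sigma\Big).$$
Apart from the usual normalization, nothing is assumed about the network or the costs. To our knowledge, this gives the first polynomial fixation bound for the noiseless MW method in these games, and the first rate independent of the number of agents. It also leads to guarantees on rounding and on solution quality.

The proof rests on the fact that one indefinite quadratic form is nondecreasing along the difference of *any* two trajectories. Hence the expansion caused by one saddle point is never undone by another, and a certain projection of the dynamics is globally injective. Injectivity then bounds the total expansion by the volume of a ball. Monotone quadratic forms are a classical tool in dynamical systems (Smith 1980), and Lemma 4 follows Wojtkowski's (2001) method for bounding Lyapunov exponents. Volume arguments were applied to the MW method in zero-sum games by Cheung and Piliouras (2019).

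## Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of singular values. The pseudoinverse of $A$ is $A^+$, and $\preceq$ is the positive semidefinite order. Rounds are numbered from $0$.

### Distributed Constraint Optimization Problems

An instance has variables $x_1,\dots,x_n$ and a simple graph on them with edge set $E$ and no isolated vertex. Variable $x_i$ has a domain $D_i$ of size $d_i\ge2$, and each edge has a nonnegative cost function $f_{ij}$. Let $d=\max_id_i$ and $N=\sum_id_i$. The total cost is $f(\boldsymbol x)=\sum_{ij\in E}f_{ij}(x_i,x_j)$. Following Hatano and Yoshida, we scale the costs so that $f_i$, the sum of the cost functions involving $x_i$, takes values in $[0,1]$.

Let $A$ be the symmetric $N\times N$ matrix whose block $A_{ij}$ is the table of $f_{ij}$ for each edge, and whose other blocks are zero. Under a product distribution $\boldsymbol p=(\boldsymbol p_1,\dots,\boldsymbol p_n)$, the cost has mean $F(\boldsymbol p)=\frac12\boldsymbol p^\top A\boldsymbol p\in[0,n/2]$. We denote its variance by $V(\boldsymbol p)$.

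### The Multiplicative Weights Method

**Algorithm 1** DMW-Game with random initial weights

**Input:** An instance, parameters $T\ge1$, $\eta\in(0,1]$ and $\sigma>0$, and a uniformly random $\tau\in\{0,\dots,T-1\}$.

1. Each agent $i$ draws $y^0_{ia}$ for $a\in D_i$ independently and uniformly from $[-\sigma,\sigma]$.
2. In round $t=0,\dots,T-1$, each agent $i$:
   - sets $p^t_{ia}=e^{y^t_{ia}}/\sum_be^{y^t_{ib}}$ and sends $\boldsymbol p_i^t$ to its neighbors;
   - computes $c^t_{ia}=(A\boldsymbol p^t)_{ia}\in[0,1]$ and sets $y^{t+1}_{ia}=y^t_{ia}-\eta c^t_{ia}$.
3. Each agent $i$ outputs $\hat x_i\in\arg\max_ap^\tau_{ia}$.

This differs from the original DMW-Game in three ways. The initial weights are random, which is necessary because the uniform point may be a fixed point. We round an iterate rather than the time average. Finally, weights are multiplied by $e^{-\eta c}$ rather than $1-\eta c$. Theorem 12 treats the latter rule.

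## Escaping Saddle Points: A Volume-Based Bound

### Formulation

In this section, $A$ is any symmetric $N\times N$ matrix, $\boldsymbol b\in\mathbb R^N$, and $\psi:\mathbb R^N\to\mathbb R$ is any convex $C^2$ function. Dual averaging on the objective $\frac12\boldsymbol p^\top A\boldsymbol p+\boldsymbol b^\top\boldsymbol p$ is the iteration
$$\boldsymbol p^t=\nabla\psi(\boldsymbol y^t),\qquad\boldsymbol y^{t+1}=\boldsymbol y^t-\eta(A\boldsymbol p^t+\boldsymbol b).$$
Let $\mathcal H$ be the closed convex hull of the Hessians of $\psi$. Put $H_t=\nabla^2\psi(\boldsymbol y^t)$ and $B_t=H_t^{1/2}AH_t^{1/2}$, so that $B_t$ is the Hessian of the objective in the local metric of the method. We measure the negative curvature met along the trajectory by
$$\Lambda_T=\prod_{t<T}\ \prod_{j:\,\lambda_j(B_t)<0}\big(1+\eta|\lambda_j(B_t)|\big).$$
A *cell* is an axis-parallel cube of side $2\sigma$. Throughout the paper, $\ell=\ln(6+3\eta T/\sigma)$.

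**Theorem 1.** *Suppose that $\|A\nabla\psi(\boldsymbol y)+\boldsymbol b\|_\infty\le1$ for all $\boldsymbol y$, and that $\eta H^{1/2}AH^{1/2}\preceq2I$ for all $H\in\mathcal H$. Let $\boldsymbol y^0$ be uniform in a cell. Then for every cell $\mathcal C$,*
$$\mathbf E\big[\Lambda_T\,\mathbf 1\{\boldsymbol y^T\in\mathcal C\}\big]\le3^N.$$
*Moreover, $\mathbf E\Lambda_T\le e^{N\ell}$.*

By Jensen's inequality, $\mathbf E\ln\Lambda_T\le N\ell$, which gives the following.

**Corollary 2.** *For every $\epsilon>0$, the expected number of rounds $t<T$ in which $B_t$ has an eigenvalue at most $-\epsilon$ is at most $N\ell/\ln(1+\eta\epsilon)$.*

### A Monotone Quadratic Form

Let $\mathcal N$ be the span of the eigenvectors of $A$ with negative eigenvalues. Let $k=\dim\mathcal N$, and let $P$ be the orthogonal projection onto $\mathcal N$. On the range of $A$, define
$$Q(\boldsymbol v)=-\boldsymbol v^\top A^+\boldsymbol v.$$
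This form is positive definite on $\mathcal N$ and on no subspace of larger dimension. It also satisfies $Q(\boldsymbol v)\le Q(P\boldsymbol v)$. For an $N\times k$ matrix $Z$ with columns in the range of $A$, let $\operatorname{Gr}(Z)=-Z^\top A^+Z$ be its Gram matrix.

**Lemma 3.** *If $\operatorname{Gr}(Z)=I$, then $ZZ^\top\succeq-A$.*

*Proof.* Given $\boldsymbol w\in\mathbb R^N$, put $\boldsymbol v=-A\boldsymbol w$. Since $-Z^\top A^+\boldsymbol v=Z^\top\boldsymbol w$, the vector $\boldsymbol r=\boldsymbol v-ZZ^\top\boldsymbol w$ is $Q$-orthogonal to the columns of $Z$. Hence $Q(\boldsymbol r)\le0$, as otherwise $Q$ would be positive definite in dimension $k+1$. Thus
$$-\boldsymbol w^\top A\boldsymbol w=Q(\boldsymbol v)=\|Z^\top\boldsymbol w\|^2+Q(\boldsymbol r)\le\|Z^\top\boldsymbol w\|^2.\qquad\square$$

**Lemma 4.** *Let $H\succeq0$, $B=H^{1/2}AH^{1/2}$ and $L=I-\eta AH$, and suppose $\eta B\preceq2I$. Then $L$ preserves the range of $A$, and $Q(L\boldsymbol v)\ge Q(\boldsymbol v)$ on it. If $\operatorname{Gr}(Z)\succ0$, then*
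$$\det\operatorname{Gr}(LZ)\ge\det\operatorname{Gr}(Z)\prod_{j:\,\lambda_j(B)<0}\big(1+\eta|\lambda_j(B)|\big)^2.$$

*Proof.* The range is clearly preserved. Let $M=2\eta I-\eta^2B\succeq0$. Expanding $Q(L\boldsymbol v)$ gives
$$Q(L\boldsymbol v)=Q(\boldsymbol v)+\boldsymbol v^\top H^{1/2}MH^{1/2}\boldsymbol v\ge Q(\boldsymbol v).$$
For the last claim, replace $Z$ by $Z\operatorname{Gr}(Z)^{-1/2}$, so that $\operatorname{Gr}(Z)=I$. Then
$$\det\operatorname{Gr}(LZ)=\det(I+Z^\top H^{1/2}MH^{1/2}Z)=\det(I+Y),$$
where $Y=M^{1/2}H^{1/2}ZZ^\top H^{1/2}M^{1/2}\succeq0$. Lemma 3 gives
$$I+Y\succeq I-M^{1/2}BM^{1/2}=(I-\eta B)^2.$$
So the $j$-th largest eigenvalue of $I+Y$ is at least $1$, and is at least the $j$-th largest eigenvalue of $(I-\eta B)^2$. Multiplying over $j$ proves the claim. □

### A Proof of the Bound

*Proof of Theorem 1.* If $k=0$, then $\Lambda_T=1$. Otherwise, consider the $C^1$ map
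$$\Psi(\boldsymbol y^0)=(I-P)\boldsymbol y^0+P\boldsymbol y^T.$$

*Step 1: $\Psi$ is injective.* Take two trajectories with the same value of $\Psi$, and let $\boldsymbol v^t$ be their difference. Then $\boldsymbol v^0\in\mathcal N$ and $P\boldsymbol v^T=0$. We have exactly $\boldsymbol v^{t+1}=(I-\eta A\bar H)\boldsymbol v^t$, where $\bar H\in\mathcal H$ is the average of $\nabla^2\psi$ over the segment joining the two points at time $t$. Lemma 4 gives
$$Q(\boldsymbol v^0)\le Q(\boldsymbol v^T)\le Q(P\boldsymbol v^T)=0.$$
Since $Q$ is positive definite on $\mathcal N$, we get $\boldsymbol v^0=0$.

*Step 2: $|\det D\Psi|\ge\Lambda_T$.* Choose a basis $Z_0$ of $\mathcal N$ with $\operatorname{Gr}(Z_0)=I$, and let $Z_{t+1}=(I-\eta AH_t)Z_t$. By Lemma 4, every $\operatorname{Gr}(Z_t)$ is positive definite and $\det\operatorname{Gr}(Z_T)\ge\Lambda_T^2$. Write $PZ_T=Z_0X$ with $X$ a $k\times k$ matrix. With respect to $\mathcal N^\perp\oplus\mathcal N$, the derivative $D\Psi$ is block triangular with diagonal blocks $I$ and $X$. Since $X^\top X=\operatorname{Gr}(PZ_T)\succeq\operatorname{Gr}(Z_T)$, we obtain $|\det D\Psi|=|\det X|\ge\Lambda_T$.

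*Step 3: the image is small.* Let $\Omega$ be the set of points of the initial cell for which $\boldsymbol y^T\in\mathcal C$. Each cell has radius $\sigma\sqrt N$, and the two summands of $\Psi$ are orthogonal. So $\Psi(\Omega)$ lies in a ball of radius $\sigma\sqrt{2N}$, whose volume is at most $(4\pi e)^{N/2}\sigma^N\le(6\sigma)^N$. Steps 1 and 2 and a change of variables give $\int_\Omega\Lambda_T\le(6\sigma)^N$. Dividing by $(2\sigma)^N$ proves the first claim.

Finally, $\boldsymbol y^T$ always lies in a fixed cube of side $2(\sigma+\eta T)$, which is covered by at most $(2+\eta T/\sigma)^N$ cells. Summing over them proves the second claim. □

## DMW-Game: A Proof of Fixation

We return to DCOP and Algorithm 1. In this section, hidden constants depend only on $d$ unless stated otherwise.

### Bounding the Variance

**Theorem 5.** *For every instance,*
$$\mathbf E\sum_{t<T}V(\boldsymbol p^t)\le\frac{N\ell}\eta.$$
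*For every $\delta\in(0,1)$, the sum is at most $(N\ell+\ln\frac1\delta)/\eta$ with probability at least $1-\delta$.*

Algorithm 1 is dual averaging with $\boldsymbol b=0$ and $\psi(\boldsymbol y)=\sum_i\ln\sum_ae^{y_{ia}}$. The Hessian of $\psi$ is the block diagonal matrix $H(\boldsymbol p)\preceq I$ with blocks $\operatorname{diag}(\boldsymbol p_i)-\boldsymbol p_i\boldsymbol p_i^\top$. Write $B(\boldsymbol p)=H(\boldsymbol p)^{1/2}AH(\boldsymbol p)^{1/2}$. The $i$-th block of $H(\boldsymbol p)$ has the quadratic form $\min_z\sum_ap_{ia}(v_a-z)^2$. Therefore
$$\boldsymbol q_i\ge\alpha\boldsymbol p_i\text{ entrywise}\quad\Longrightarrow\quad H(\boldsymbol q)_{ii}\succeq\alpha H(\boldsymbol p)_{ii}.\tag{1}$$

**Lemma 6.** *We have $\|H^{1/2}AH^{1/2}\|\le\frac12$ for every $H\in\mathcal H$, so Theorem 1 applies. Moreover, $\ln\Lambda_T\ge0.4\,\eta\sum_{t<T}\|B_t\|_*$.*

*Proof.* The $(i,a)$ entry of $AH(\boldsymbol p)\boldsymbol v$ is $\sum_j\operatorname{Cov}_{b\sim\boldsymbol p_j}(f_{ij}(a,b),v_{jb})$, summed over the neighbors of $i$. By Cauchy–Schwarz and the normalization, its absolute value is at most
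$$\tfrac12\|\boldsymbol v\|_\infty\sum_j\max_bf_{ij}(a,b)\le\tfrac12\|\boldsymbol v\|_\infty.$$
This bound extends to $\mathcal H$ by convexity. The first claim follows because $AH$ and $H^{1/2}AH^{1/2}$ have the same eigenvalues.

The diagonal blocks of $B_t$ vanish, so its trace is zero. Its negative eigenvalues thus sum to $-\frac12\|B_t\|_*$. Now use $\ln(1+z)\ge0.8z$ on $[0,\frac12]$. □

The next lemma is a standard descent estimate.

**Lemma 7.** *Let $\boldsymbol c=A\boldsymbol p^t$, $\boldsymbol s=\boldsymbol p^{t+1}-\boldsymbol p^t$ and $g_t=F(\boldsymbol p^t)-F(\boldsymbol p^{t+1})$. Then*
$$g_t\ge0.4\,\eta\,\boldsymbol c^\top H_t\boldsymbol c\ge0,\qquad\|\boldsymbol s\|^2\le2\eta g_t,\qquad\boldsymbol s^\top A\boldsymbol s\le g_t.$$

*Proof.* We have $\boldsymbol s=-\eta\bar H\boldsymbol c$, where $\bar H=\int_0^1\nabla^2\psi(\boldsymbol y^t-z\eta\boldsymbol c)\,dz$. Put $q=\boldsymbol c^\top\bar H\boldsymbol c$. Then $\|\boldsymbol s\|^2\le\eta^2q$, and Lemma 6 gives $\boldsymbol s^\top A\boldsymbol s\le\eta^2q/2$. Hence $g_t=\eta q-\frac12\boldsymbol s^\top A\boldsymbol s\ge\frac34\eta q$, which yields the last two claims. Since $\nabla\psi(\boldsymbol y^t-z\eta\boldsymbol c)\ge e^{-z}\boldsymbol p^t$ entrywise, (1) gives $\bar H\succeq(1-e^{-1})H_t$. The first claim follows. □

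*Proof of Theorem 5.* For $\boldsymbol x\sim\boldsymbol p$, let $\boldsymbol\xi_i$ be the indicator vector of $x_i$ minus $\boldsymbol p_i$. With $\boldsymbol c=A\boldsymbol p$, we have
$$f(\boldsymbol x)-F(\boldsymbol p)=\sum_i\boldsymbol c_i^\top\boldsymbol\xi_i+\sum_{ij\in E}\boldsymbol\xi_i^\top A_{ij}\boldsymbol\xi_j.\tag{2}$$
These terms have mean zero and are uncorrelated. The term of edge $ij$ has variance $\|B(\boldsymbol p)_{ij}\|_F^2$. Using $\|B(\boldsymbol p)\|\le\frac12$, we get
$$V(\boldsymbol p)=\boldsymbol c^\top H(\boldsymbol p)\boldsymbol c+\tfrac12\|B(\boldsymbol p)\|_F^2\le\boldsymbol c^\top H(\boldsymbol p)\boldsymbol c+\tfrac14\|B(\boldsymbol p)\|_*.\tag{3}$$
Since $\sum_tg_t\le n/2$, Lemmas 6 and 7 give
$$\eta\sum_{t<T}V(\boldsymbol p^t)\le1.25\,n+0.625\ln\Lambda_T.$$
Here $1.25\,n\le0.35N\ell$, because $N\ge2n$ and $\ell\ge\ln6$. The two claims now follow from $\mathbf E\Lambda_T\le e^{N\ell}$, by Jensen's and Markov's inequalities respectively. □

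### Fixation and Rounding

Using the threshold of Hatano and Yoshida, call variable $i$ *unfixed* in round $t$ if $\max_ap^t_{ia}<0.99$. Let $U_t$ be the set of such variables. A variable whose values are tied need never become fixed. We therefore define the *margin* $\gamma_i$ as the minimum of $|f(\boldsymbol x)-f(\boldsymbol x')|$ over assignments that differ exactly in variable $i$.

**Corollary 8.** *We have $\mathbf E\sum_{t<T}\sum_{i\in U_t}\gamma_i^2\le400N\ell/\eta$. In particular:*

*(a) If all margins are at least $\gamma>0$, then $\mathbf E|U_\tau|/n\le400d\ell/(\eta\gamma^2T)$. The expected number of rounds $t<T$ with any unfixed variable is at most $400N\ell/(\eta\gamma^2)$.*

*(b) Suppose the degrees are at most $\Delta$, and the table entries are independent random numbers in $[0,1/\Delta]$ with densities at most $\phi$. Then $\mathbf E|U_\tau|/n=O\big((\ell/(\eta T))^{1/3}\big)$, with a constant depending only on $d$, $\Delta$ and $\phi$.*

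*Proof.* Given all other variables, the variance of $f$ over $x_i\sim\boldsymbol p_i$ is at least
$$\tfrac12\gamma_i^2(1-\|\boldsymbol p_i\|^2)\ge\tfrac12\gamma_i^2(1-\max_ap_{ia}).$$
The expectation of this conditional variance is the total variance of the terms of (2) that involve $i$. Each term involves at most two variables. Summing over $i$ gives $\sum_{i\in U_t}\gamma_i^2\le400V(\boldsymbol p^t)$. Theorem 5 then proves the first claim, and (a) follows.

For (b), $\gamma_i$ is the least absolute value of at most $d^{\Delta+2}/2$ random numbers, each with density at most $\phi$. Hence, for every $\gamma>0$,
$$\mathbf E|U_\tau|/n\le d^{\Delta+2}\phi\gamma+400d\ell/(\eta\gamma^2T).$$
Take $\gamma=(\ell/(\eta T))^{1/3}$. □

The guarantee for rounding needs no margin.

**Corollary 9.** *For every instance with average degree $\bar\Delta$,*
$$\mathbf E\,|f(\hat{\boldsymbol x})-F(\boldsymbol p^\tau)|\le n\sqrt{d^3\bar\Delta\,\ell/(\eta T)}.$$

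*Proof.* Each value $\hat x_i$ has probability at least $1/d$ under $\boldsymbol p^\tau$. So the square of any term of (2) at $\hat{\boldsymbol x}$ is at most $d$ times its variance for a vertex term, and at most $d^2$ times its variance for an edge term. By Cauchy–Schwarz,
$$|f(\hat{\boldsymbol x})-F(\boldsymbol p^\tau)|^2\le(dn+d^2|E|)V(\boldsymbol p^\tau)\le d^2\bar\Delta n\,V(\boldsymbol p^\tau).$$
Now apply Theorem 5 with $N\le dn$. □

### Solution Quality

Theorem 1 forces the distributions to move quickly, and by Lemma 7 quick movement lowers the cost. Let $\boldsymbol u$ be the uniform product distribution and let $\mathcal E=\|B(\boldsymbol u)\|_*$. Let $r$ be the largest value of $\|\cdot\|_*$ on a block row of $B(\boldsymbol u)$. Note that $\mathcal E\le\min\{N/2,nr\}$. Call an instance *balanced* if, within each cost table, all row sums are equal and all column sums are equal.

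**Theorem 10.** *Let $\sigma=1/4$ and $\mathcal E>0$, and let $C$ be a sufficiently large constant depending only on $d$. Put $K=C$ for a balanced instance, and $K=C\ln(N/\mathcal E)$ otherwise. Then for all $t\ge KN/(\eta\mathcal E)$,*
$$\mathbf EF(\boldsymbol p^t)\le F(\boldsymbol u)-\Omega\Big(\frac{\mathcal E^2}{Knr}\Big).$$

*Proof.* Set $T=\lceil KN/(\eta\mathcal E)\rceil$, so that $KN\le\eta T\mathcal E\le2KN$. Let $G=F(\boldsymbol p^0)-F(\boldsymbol p^T)$. We have $\mathbf EF(\boldsymbol p^0)=F(\boldsymbol u)$, and $F$ never increases. It therefore suffices to show that $G=\Omega(\mathcal E^2/(Knr))$ with probability at least $\frac12$.

Let $S_t$ be the set of $i$ such that $p^t_{ia}<u_{ia}/2$ for some $a$. Since $\boldsymbol p^0\ge0.6\boldsymbol u$, Lemma 7 and Cauchy–Schwarz give, for $t<T$,
$$|S_t|/(100d^2)\le\|\boldsymbol p^t-\boldsymbol p^0\|^2\le2\eta TG.$$
So $G$ is large enough if $|S_t|>\mathcal E/(4r)$ for some $t<T$. Call the trajectory *slow* otherwise.

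On a slow trajectory, let $H'$ be $H(\boldsymbol u)$ with the blocks in $S_t$ set to zero. Then
$$\|H'^{1/2}AH'^{1/2}\|_*\ge\mathcal E-2r|S_t|\ge\mathcal E/2.$$
By (1), $H'\preceq2H_t$, so $H'^{1/2}=\sqrt2\,YH_t^{1/2}$ for some $Y$ with $\|Y\|\le1$. Hence $\|B_t\|_*\ge\mathcal E/4$ for all $t<T$, and Lemma 6 gives $\Lambda_T\ge e^{KN/10}$.

For $K=C\ln(N/\mathcal E)$ with $C$ large, we have $\ell\le\ln(6+24KN/\mathcal E)\le K/10-1$. By Theorem 1, the trajectory is slow with probability at most $e^{-N}$, and we are done.

Now suppose that the instance is balanced. Sampling $\boldsymbol p^0$ and then $\boldsymbol x\sim\boldsymbol p^0$ gives a uniform assignment. Also $H(\boldsymbol u)A\boldsymbol u=0$, and $\|B(\boldsymbol u)\|\le\mathcal E/2$ because the trace is zero. Thus
$$\operatorname{Var}F(\boldsymbol p^0)\le V(\boldsymbol u)=\tfrac12\|B(\boldsymbol u)\|_F^2\le\mathcal E^2/4.$$
So $F(\boldsymbol p^0)\ge F(\boldsymbol u)-\mathcal E$ with probability at least $\frac34$. A gain $G>\mathcal E$ is large enough, since $\mathcal E\le nr$. It remains to show that the following event has probability at most $\frac14$: the trajectory is slow and $F(\boldsymbol p^T)\ge F(\boldsymbol u)-2\mathcal E$.

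Let $\chi(\boldsymbol y)=\psi(\boldsymbol y)-\boldsymbol u^\top\boldsymbol y$. Balance gives $\boldsymbol u^\top A\boldsymbol p^t=2F(\boldsymbol u)$. With $\boldsymbol s$ as in Lemma 7,
$$(\boldsymbol p^{t+1})^\top A\boldsymbol p^t=F(\boldsymbol p^{t+1})+F(\boldsymbol p^t)-\tfrac12\boldsymbol s^\top A\boldsymbol s\ge2F(\boldsymbol p^{t+1}).$$
On the event, convexity therefore yields
$$\chi(\boldsymbol y^{t+1})-\chi(\boldsymbol y^t)\le\eta(\boldsymbol u-\boldsymbol p^{t+1})^\top A\boldsymbol p^t\le4\eta\mathcal E,$$
and so $\chi(\boldsymbol y^T)=O(KN)$. If $\bar y_i$ denotes the mean of block $i$, then
$$\chi(\boldsymbol y)\ge\sum_i(\max_ay_{ia}-\bar y_i)\ge\frac1{2d}\sum_{i,a}|y_{ia}-\bar y_i|.$$
By balance, $\bar y_i^T-\bar y_i^0$ is deterministic. Hence $\boldsymbol y^T$ lies in a fixed $\ell_1$-ball of radius $O(KN)$. Comparing volumes shows that such a ball is covered by $O(K)^N$ cells. By the first claim of Theorem 1, the event has probability at most $O(K)^Ne^{-KN/10}$. This is at most $\frac14$ for a large constant $K$. □

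**Corollary 11.** *Let the network be $\Delta$-regular with $\Delta\ge2$ and no 4-cycle, and let all domains have size $d$. Suppose each constraint has the form $x_j=\pi_{ij}(x_i)$ or $x_j\ne\pi_{ij}(x_i)$ for a bijection $\pi_{ij}$, and costs $1/\Delta$ when violated. Take $\eta=1$, $\sigma=1/4$ and a suitable $T=O(\Delta^2\log\Delta)$. Then the expected fraction of constraints violated by $\hat{\boldsymbol x}$ is smaller than that of a random assignment by $\Omega(1/\sqrt\Delta)$.*

*Proof.* The instance is balanced. The matrix $\hat B=d\Delta B(\boldsymbol u)$ acts on the vectors whose blocks sum to zero, where it has one orthogonal $(d-1)\times(d-1)$ block per directed edge. Counting closed walks gives $\operatorname{tr}\hat B^2=(d-1)n\Delta$ and $\operatorname{tr}\hat B^4\le2(d-1)n\Delta^2$. By Hölder's inequality,
$$\|\hat B\|_*\ge(\operatorname{tr}\hat B^2)^{3/2}/(\operatorname{tr}\hat B^4)^{1/2},$$
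so $\mathcal E=\Omega(n/\sqrt\Delta)$. Also $r=(d-1)/(d\sqrt\Delta)$. Theorem 10 gives a gain of $\Omega(n/\sqrt\Delta)$ in every round after the first $O(\sqrt\Delta)$, and a nonnegative expected gain before then. If $T$ is a large multiple of $\Delta^2\log\Delta$, Corollary 9 shows that rounding loses at most half of the average gain. The violated fraction is $2f(\hat{\boldsymbol x})/n$. □

This covers Max-Cut and graph coloring. The order $1/\sqrt\Delta$ is optimal, as Max-Cut on non-bipartite Ramanujan graphs shows (Lubotzky, Phillips, and Sarnak 1988). Purpose-built algorithms already attain it for Max-Cut (Shearer 1992), and the link between large cuts and $\|\cdot\|_*$ appears in Räty and Tomon (2024). What is new is that the MW dynamics attains it.

### The Linear Update Rule

We next treat the update rule and step size prescribed in Algorithm 4 of Hatano and Yoshida.

**Theorem 12.** *In Algorithm 1, use the update $y^{t+1}_{ia}=y^t_{ia}+\ln(1-\eta c^t_{ia})$ with $\eta=\sqrt{(\ln d)/T}$. If $T$ is sufficiently large in terms of $d$, then $\mathbf EV(\boldsymbol p^\tau)=O(n\ell\,T^{-1/4})$.*

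The proofs of Corollaries 8 and 9 use the dynamics only through the variance. They therefore give size-independent rates for this rule as well.

*Proof.* Let $\Phi$ be the update map. Its derivative is $I-\eta\operatorname{diag}(1-\eta\boldsymbol c)^{-1}AH(\boldsymbol p)$, and $\|A\|\le d$. Hence this derivative, and its average over any segment, has the form
$$L=I-\eta AH+R,\qquad H\in\mathcal H,\quad\|R\|\le2d\eta^2.$$
We absorb $R$ by letting the quadratic form drift. Put $\kappa=\sqrt\eta$ and $W=\lfloor\kappa/(2C\eta^2)\rfloor$, for a constant $C$ chosen below. For $0\le s\le W$, let
$$A_s=A+\kappa(I-2P)+sC\eta^2I,\qquad Q_s(\boldsymbol v)=-\boldsymbol v^\top A_s^{-1}\boldsymbol v.$$
Each $A_s$ has negative eigenspace $\mathcal N$. Comparing eigenvalues gives
$$\|A_s-A\|\le2\kappa,\quad\|A_s^{-1}\|\le2/\kappa,\quad A_{s+1}A_s^{-1}\succeq\tfrac12I,\quad Q_s(\boldsymbol v)\le2Q_0(P\boldsymbol v).$$
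We claim that for $s<W$,
$$Q_{s+1}(L\boldsymbol v)\ge Q_s(\boldsymbol v)+\eta\,\boldsymbol v^\top H\boldsymbol v.\tag{4}$$
Put $S=A_{s+1}$, $\boldsymbol w=S^{-1}\boldsymbol v$ and $\alpha=(\boldsymbol v^\top H\boldsymbol v)^{1/2}\ge\|H\boldsymbol v\|$. First,
$$Q_{s+1}(\boldsymbol v)-Q_s(\boldsymbol v)=C\eta^2\boldsymbol w^\top SA_s^{-1}\boldsymbol w\ge\tfrac12C\eta^2\|\boldsymbol w\|^2.$$
Next, $L\boldsymbol v=\boldsymbol v-\eta SH\boldsymbol v+\boldsymbol e$, where $\boldsymbol e=\eta(S-A)H\boldsymbol v+R\boldsymbol v$ has norm $O(\eta^{3/2}\alpha+\eta^2\|\boldsymbol w\|)$. Expanding gives
$$Q_{s+1}(L\boldsymbol v)-Q_{s+1}(\boldsymbol v)=2\eta\alpha^2-2\boldsymbol w^\top\boldsymbol e-\eta^2\boldsymbol v^\top HSH\boldsymbol v+2\eta\boldsymbol e^\top H\boldsymbol v-\boldsymbol e^\top S^{-1}\boldsymbol e.$$
The last four terms are $O(\eta^2\alpha^2+\eta^{3/2}\alpha\|\boldsymbol w\|+\eta^2\|\boldsymbol w\|^2)$. For small $\eta$, their total absolute value is at most $\eta\alpha^2+C'\eta^2\|\boldsymbol w\|^2$, with $C'$ independent of $C$. Taking $C=2C'$ proves (4).

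Consider a window of $w\le W$ rounds starting at $t_0$, and let $\Psi(\boldsymbol y^{t_0})=(I-P)\boldsymbol y^{t_0}+P\boldsymbol y^{t_0+w}$. By (4), Step 1 of the proof of Theorem 1 shows that $\Psi$ is injective.

In Step 2, use the Gram matrix of $Q_s$ at time $t=t_0+s$, and normalize it to $I$. By (4), one round multiplies its determinant by at least $\det(I+\eta H_t^{1/2}ZZ^\top H_t^{1/2})$. Lemma 3 applied to $A_s$ gives $H_t^{1/2}ZZ^\top H_t^{1/2}\succeq-B_t-2\kappa I$. As in Lemmas 4 and 6, the logarithm of this factor is at least $0.4\eta\|B_t\|_*-2\eta\kappa N$. The final Gram matrix is at most $2X^\top X$, and $\eta\kappa W=O(1)$. Thus
$$\ln|\det D\Psi|\ge0.2\,\eta\sum_{t_0\le t<t_0+w}\|B_t\|_*-O(N).\tag{5}$$

The matrix $D\Phi-I$ has trace zero and norm $O(\eta)$. So $\Phi$ is injective and $\det D\Phi\ge e^{-O(N\eta^2)}$. Since $\eta^2T=O(1)$, the density of $\boldsymbol y^{t_0}$ is at most $e^{O(N)}(2\sigma)^{-N}$. Also $\|\boldsymbol y^t\|_\infty\le\sigma+2\eta T$ for all $t\le T$. The change of variables of Step 3 now gives $\mathbf E|\det D\Psi|\le e^{O(N\ell)}$. By (5) and Jensen's inequality, each window contributes $O(N\ell/\eta)$ to $\mathbf E\sum_t\|B_t\|_*$. There are $O(T^{1/4})$ windows, so the total is $O(N\ell T^{3/4})$.

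Finally, $\boldsymbol p^{t+1}-\boldsymbol p^t=-\eta\tilde H\boldsymbol c$, where $\tilde H$ is $H_t$ with block $i$ divided by $1-\eta\,\boldsymbol c_i^\top\boldsymbol p_i^t$. Since $H_t\preceq\tilde H\preceq2I$, each round lowers $F$ by at least
$$\eta(1-\eta d)\,\boldsymbol c^\top\tilde H\boldsymbol c\ge\tfrac\eta2\,\boldsymbol c^\top H_t\boldsymbol c.$$
The first term of (3) therefore sums to at most $n/\eta=O(n\sqrt T)$, and (3) completes the proof. □

## Lower Bounds

In this section we use the exponential update, and variables take the values $\pm1$. A variable with $h=(y_+-y_-)/2$ has mean $\tanh h$. Each round subtracts from $h$ the derivative of $F$ with respect to this mean, multiplied by $\eta$.

**Proposition 13.** *For even $n$ and $\sigma\le\frac12$, there is an instance on which $\sum_{t<T}V(\boldsymbol p^t)\ge\frac n{8\eta}\ln\frac1\sigma$ whenever $T>\frac2\eta\ln\frac1\sigma$. If also $\eta T\le1/\sigma$, this matches Theorem 5 up to a constant factor.*

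*Proof.* Take $n/2$ disjoint edges with cost $(1-xx')/2$. The update is $h\leftarrow h+\frac\eta2\tanh h'$, so $|h^t|\le\sigma e^{\eta t/2}\le1$ for $t\le\frac2\eta\ln\frac1\sigma$. In these rounds, each edge has variance at least $(1-\tanh^41)/4>1/8$. □

Algorithm 1 also makes sense for cost functions of any arity, with $c_{ia}$ the expected value of $f_i$ given $x_i=a$. Theorem 5 fails in that setting, so it does not extend to general potential games.

**Theorem 14.** *Fix $\eta\in(0,1]$. For infinitely many $n$, there are $T=2^{\Omega(\sqrt n)}$ and a normalized instance, consisting of unary costs and one $n$-ary cost, with the following property. For $\sigma=1/n$ and every initial point, two variables stay within $O(1/n)$ of uniform in all rounds $t\le T$, and $\sum_{t<T}V(\boldsymbol p^t)=\Omega(T)$. The constants depend only on $\eta$.*

*Proof.* Most variables form a clock that keeps reversing the interaction of the other two.

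Let $\alpha=\eta/8$, $\epsilon=\alpha/80$ and $\omega=20/\epsilon$. For large $k$, put $M=\lceil k\omega^2/\epsilon^2\rceil$, $\beta=\omega/M$, $n=kM+2$ and $T=\lfloor2^k\omega\rfloor$. Then $n=\Theta(k^2)$ and $\beta\sqrt{kM}\le\epsilon$. For each $j=0,\dots,k-1$, take $M$ clock variables $z$ with unary cost $\rho_j(1-z)/\eta$, where $\rho_j=2^{-j}/(2\omega)$. Let $Y$ be the sum of all clock variables. Add two variables $x,x'$ and the cost $(1+xx'\cos\beta Y)/8$.

Let $\theta(t)=\omega\sum_j\tanh(\rho_jt)$. Its derivative is decreasing and at most $1$. For $2\omega\le t\le T$, some $j$ has $\rho_jt\in[\frac12,1]$, so $\theta'(t)\ge\omega/(5t)$. We use the Kusmin–Landau inequality (Mordell 1958): if $g'$ is monotone and $0<\mu\le g'\le\pi$ on an interval, then $|\sum_se^{ig(s)}|\le4/\mu$, summing over the integers in it. Applying this to $\theta$ and $2\theta$ gives
$$\Big|\sum_{s<t}\cos\theta(s)\Big|\le\epsilon t,\qquad\sum_{s<t}\cos^2\theta(s)\ge\frac{1-\epsilon}2\,t\qquad(2\omega\le t\le T).\tag{6}$$

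Let $h,h'$ belong to $x,x'$. We prove by induction on $t\le T$ that
$$|h^t|,\ |h'^t|\le2\cdot4^\omega\sigma e^{-\alpha^2t/10}.\tag{7}$$
Assume this for all rounds $s<t$. In round $s$, the $h$-value of a clock variable of type $j$ increases by $\rho_j$, with error at most $|h^sh'^s|$. These errors sum to $O(\sigma^2)$, so for large $k$ the value is within $2\sigma$ of $\rho_js$. Under $\boldsymbol p^s$, the quantity $\beta Y$ thus has mean within $2\sigma\beta kM\le\epsilon$ of $\theta(s)$, and standard deviation at most $\epsilon$. So $J_s=\mathbf E_{\boldsymbol p^s}\cos\beta Y$ is within $2\epsilon$ of $\cos\theta(s)$.

The update is $h\leftarrow h-\alpha J_s\tanh h'$, and symmetrically for $h'$. We have
$$\tanh h\pm\tanh h'=\frac{\sinh(h\pm h')}{\cosh h\cosh h'}=(h\pm h')(1+O(\sigma^2)).$$
Hence round $s$ multiplies $h\pm h'$ by $1+\zeta_s$, where $\zeta_s=\mp\alpha(\cos\theta(s)+e_s)$ and $|e_s|\le3\epsilon$. In particular $|\zeta_s|\le\frac14$, which gives (7) for $t<2\omega$. For $t\ge2\omega$, we use $\ln(1+\zeta)\le\zeta-\zeta^2/3$ and (6) to get
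$$\sum_{s<t}\ln(1+\zeta_s)\le4\alpha\epsilon t-\tfrac13\alpha^2\big(\tfrac12-7\epsilon\big)t\le-\alpha^2t/10.$$
This proves (7).

The conditional mean of $f$ given $x,x'$ is a constant plus $J_txx'/8$. Both variables are nearly uniform, so $V(\boldsymbol p^t)\ge J_t^2/128$. By (6), $\sum_{t<T}J_t^2=\Omega(T)$. □

## Conclusions

We proved that, from random initial weights, the MW method accumulates only $O(n\log T)$ cost variance on every pairwise instance with bounded domains. This gives size-independent rates for fixation and rounding in DMW-Game, and the same argument gives a guarantee on solution quality. The bound is tight in the regime of Proposition 13, and it fails for general potential games.

Our results count the rounds in which variables are unfixed. A fixed variable may still change its value much later, and we do not claim fast convergence to a Nash equilibrium. We also do not cover the exact setting of Hatano and Yoshida's experiments. It remains open whether the linear rule behaves equally well with a constant step size, and whether random costs can replace random initial weights.

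## References

Anagnostides, I.; Panageas, I.; Patris, N.; and Sandholm, T. 2026. (Doubly) exponential lower bounds for follow the regularized leader in potential games. In *ICML*. arXiv:2601.23248.

Cheung, Y. K., and Piliouras, G. 2019. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. In *COLT*.

Du, S. S.; Jin, C.; Lee, J. D.; Jordan, M. I.; Póczos, B.; and Singh, A. 2017. Gradient descent can take exponential time to escape saddle points. In *NIPS*.

Farinelli, A.; Rogers, A.; Petcu, A.; and Jennings, N. R. 2008. Decentralised coordination of low-power embedded devices using the max-sum algorithm. In *AAMAS*, 639–646.

Hatano, D., and Yoshida, Y. 2015. Distributed multiplicative weights methods for DCOP. In *AAAI*.

Kleinberg, R.; Piliouras, G.; and Tardos, É. 2009. Multiplicative updates outperform generic no-regret learning in congestion games. In *STOC*.

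Lubotzky, A.; Phillips, R.; and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8:261–277.

Mehta, R.; Panageas, I.; and Piliouras, G. 2015. Natural selection as an inhibitor of genetic diversity. In *ITCS*. arXiv:1408.6270.

Mehta, R.; Panageas, I.; Piliouras, G.; Tetali, P.; and Vazirani, V. V. 2017. Mutation, sexual reproduction and survival in dynamic environments. In *ITCS*. arXiv:1511.01409.

Mordell, L. J. 1958. On the Kusmin–Landau inequality for exponential sums. *Acta Arithmetica* 4:3–9.

Panageas, I.; Piliouras, G.; and Wang, X. 2019. Multiplicative weights update as a distributed constrained optimization algorithm: Convergence to second-order stationary points almost always. In *ICML*. arXiv:1810.05355.

Räty, E., and Tomon, I. 2024. Large cuts in hypergraphs via energy. arXiv preprint.

Shearer, J. B. 1992. A note on bipartite subgraphs of triangle-free graphs. *Random Structures & Algorithms* 3:223–226.

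Smith, R. A. 1980. Existence of periodic orbits of autonomous ordinary differential equations. *Proceedings of the Royal Society of Edinburgh A* 85:153–172.

Wojtkowski, M. P. 2001. Monotonicity, J-algebra of Potapov and Lyapunov exponents. In *Smooth Ergodic Theory and Its Applications*. American Mathematical Society.

Zhang, W.; Wang, G.; Xing, Z.; and Wittenburg, L. 2005. Distributed stochastic search and distributed breakout. *Artificial Intelligence* 161:55–87.
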